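# Low-rank Factorization in the Streaming Model With Constant Update Time and Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rank-$k$ factorization, with relative error $1+\alpha$, of an $m\times n$ matrix received in one pass of turnstile updates.

1. Without privacy, we give an algorithm with $O(1)$ worst-case update time that uses $O((m+n)k/\alpha)$ words for all $m,n,k,\alpha$. This matches the space lower bound of Clarkson and Woodruff. Upadhyay (2016) states update time $O(\log(m+n))$ with an extra factor $\log k$ in space. Earlier methods also need an additional $\mathrm{poly}(k/\alpha)$ words, and they reach constant update time only with space superlinear in $k$.

2. With $(\varepsilon,\delta)$-differential privacy, for matrices at Frobenius distance one and inverse-polynomial $\delta$, we obtain the same update time and space. The additive error is $O(\varepsilon^{-1}\sqrt{k(m+n)\log(1/\delta)})$, with no dependence on $\alpha$.

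## 1 Introduction

Many large matrices are tables of counts, such as users against items or sources against destinations. They change one entry at a time, and one eventually wants a few dominant factors. An algorithm for this task pays for the memory it holds and for the work it does on each update. We show that both costs can be minimized together.

**Low-rank approximation.** Clarkson and Woodruff [7] proved that a turnstile algorithm needs $\Omega((m+n)k/\alpha)$ words when $m$ and $n$ are large enough compared with $k/\alpha$. Boutsidis, Woodruff and Zhong [3] matched this up to an additive $\mathrm{poly}(k/\alpha)$, using dense sketches with slow updates. Upadhyay [22] sought small space and fast updates together. His Theorem 12 states space $O((m+n)k\alpha^{-1}\log k)$ and update time $O(\log(m+n))$, for constant failure probability.

**Low-rank approximation and privacy.** The same paper gives two private algorithms (Theorems 15 and 28), which were revised in [23]. Their additive errors grow polynomially in $1/\alpha$. Under the stronger of their two privacy notions, the space also loses a power of $1/\alpha$.

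### 1.1 Problem Description

The matrix $A\in\mathbb R^{m\times n}$ starts at zero, and an update $(i,j,x)$ adds $x$ to $A_{ij}$. The stream does not depend on the algorithm's coins. Throughout, $[A]_k$ is a best rank-$k$ approximation of $A$, and
$$d=m+n,\qquad \tau=\|A-[A]_k\|_F,\qquad 0<\alpha<1 .$$

**Problem 1.** After one pass, output a singular value decomposition of a matrix $M$ of rank at most $k$ such that $\|A-M\|_F\le(1+\alpha)\tau+\gamma$ with probability at least $0.9$.

As in [22], a word holds a real number or an index, and an SVD is charged its usual arithmetic cost. Our sketches only add and subtract updates. Hence, without privacy, polynomially bounded integer inputs give counters of $O(\log d)$ bits.

**Definition 1.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private under $\mathrm{Priv}_2$ if $\Pr[\mathcal M(A)\in O]\le e^\varepsilon\Pr[\mathcal M(A')\in O]+\delta$ for every event $O$ and every two streams whose final matrices satisfy $\|A-A'\|_F\le1$.

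This implies the notion $\mathrm{Priv}_1$ of [22], in which $A-A'$ must also have rank one.

### 1.2 Our Contributions and Technical Overview

**1. Constant update time in optimal space.**

**Theorem** (informal statement of Theorem 7). *Problem 1 with $\gamma=0$ can be solved in $O(dk/\alpha)$ words, random bits included. Each update changes at most sixteen counters and takes $O(1)$ worst-case time.*

We keep sketches of the column space and the row space, each of dimension $t=O(k/\alpha)$. We then estimate the *core*, which is the compression of $A$ to these two spaces. There are two obstacles.

First, the usual analysis needs a sketch whose least singular value on a $k$-dimensional subspace is bounded below. With $O(k)$ rows this fails at constant sparsity, under mild conditions on the sketch [16, 2]. We use instead a left inverse that is accurate in mean square (Section 3.1).

The second obstacle is the core. The usual two-sided sketch of it has at least $k^2/\alpha^4$ entries, which can far exceed $dk/\alpha$. Hashing individual entries into $O(dt)$ buckets fits the budget. However, a large entry is then copied to all the entries it collides with, and these copies can create spurious singular vectors.

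We therefore estimate twice. A median of seven sketches leaves an error with bounded sixth moments. An eighth sketch corrects that error linearly. We show that the remaining noise has the spectral norm of Gaussian noise, up to a constant, on any fixed pair of subspaces (Section 3.2). Using this at two scales controls the rank-$k$ truncation (Section 3.3).

**2. Privacy with the same space and update time.**

**Theorem** (informal statement of Theorem 14). *For $\delta\ge d^{-O(1)}$, Problem 1 can be solved privately under $\mathrm{Priv}_2$ in $O(dk/\alpha)$ words, with $O(1)$ update time and $\gamma=O(\varepsilon^{-1}\sqrt{kd\log(1/\delta)})$.*

The dependence of $\gamma$ on $k$ and $d$ matches the lower bound of Hardt and Roth [14]. The difficulty is that a sparse sketch needs $d^{\Omega(1)}$ buckets to have constant sensitivity with probability $1-\delta$. When $k/\alpha$ is small, we get that many buckets at no cost in space by sketching groups of columns together.

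#### 1.2.1 Comparison with Previous Works

In the table, a dagger marks the standard substitution of the cited sketch into the algorithm of [3]. Here $\xi>0$ is any constant.

| Non-private algorithm | Space in words | Update time |
|---|---|---|
| [3] | $O(dk/\alpha)+\mathrm{poly}(k/\alpha)$ | $\mathrm{poly}(k/\alpha)$ |
| [22, Theorem 12] | $O(dk\alpha^{-1}\log k)$, plus a core sketch of size $O(k^2\alpha^{-4}\log^2k)$ | $O(\log d)$ |
| CountSketch [8]† | $O(d(k^2+k/\alpha))+\mathrm{poly}(k/\alpha)$ | $O(1)$ |
| OSNAP [19]† | $O(d(k^{1+\xi}+k/\alpha))+\mathrm{poly}(k/\alpha)$ | $O_\xi(1)$ |
| SparseStack [2]† | $O(dk/\alpha)+\mathrm{poly}(k/\alpha)$ | $O(\sqrt{\log(k/\alpha)})$ |
| **Theorem 7** | $O(dk/\alpha)$ | $O(1)$ |

Under $\mathrm{Priv}_2$, with $m\le n$, $k\ge1/\alpha$ and inverse-polynomial $\delta$, the algorithm of [23] uses space $\widetilde O((m/\alpha+n)k/\alpha)$. Its additive error is $\widetilde O((\sqrt{km}/\alpha+\sqrt{kn})/\varepsilon)$. Theorem 14 removes both extra factors of $1/\alpha$ and all logarithms from the space.

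We do not treat superpolynomially small $\delta$, and we have not optimized constants.

### 1.3 Related Work

Stacked CountSketches [5, 17] are optimal subspace embeddings at logarithmic sparsity [15]. Camaño et al. [4] studied the weaker property of injectivity. Its optimal sparsity is $\sqrt{\log k}$ up to $\log\log k$ factors, by Beretta et al. [2]. Their proof finds an exceptional set of coordinates with one part of the sketch and handles it with another part. Section 3.1 has the same outline.

Several other ideas are borrowed. The leave-one-out argument in Lemma 9 is in the style of [13, 10]. Lemma 10 is a two-hash version of Price's set query algorithm [20]. That a median of a few CountSketches has better moments was studied in [18]. Figure 2 simulates, in one pass, a variant of the two-pass algorithm of [3].

**Organization of the paper.** Section 2 collects tools. Section 3 gives the main algorithm, and Section 4 makes it private.

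## 2 Notations, Preliminaries, and Known Results

We write $a\lesssim b$ for $a=O(b)$, and $\|X\|_{L_q}=(\mathbb E|X|^q)^{1/q}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We also use the norm
$$\|W\|_{(2k)}=\max\{\langle W,X\rangle:\operatorname{rank}X\le2k,\ \|X\|_F\le1\}\le\min\{\|W\|_F,\sqrt{2k}\,\|W\|\}.$$

**Random projections.** A *CountSketch* with $N$ buckets is a matrix whose $i$-th column is $\chi_ie_{h(i)}$. The pairs $(h(i),\chi_i)\in[N]\times\{\pm1\}$ are uniform, and they are independent unless we say otherwise. A *four-block sketch of width $t$* stacks four independent CountSketches with $t$ buckets each.

**Fact 2** (see [8]). A CountSketch $S$ with $N$ buckets satisfies $\mathbb E\,S^TS=I$ and
$$\mathbb E\|X^T(S^TS-I)Y\|_F^2\le\tfrac2N\|X\|_F^2\|Y\|_F^2 .$$
Four-wise independence suffices.

**Lemma 3.** Let $S$ be a CountSketch with $N\ge2$ buckets, and let $\|E\|_F\le1$. Let $E^{\le i}$ be $E$ with all rows after the $i$-th set to zero. Then
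$$\big\|\max_i\|SE^{\le i}\|_F\big\|_{L_q}\lesssim1+q/\log N .$$
For even $q$, the resulting bound on $\|SE\|_F$ needs only $q$-wise independence.

*Proof.* We use the stopping argument of Hoffmann-Jørgensen. The matrices $SE^{\le i}$ form a walk with independent symmetric steps of norm at most 1. The squared norm of the sum of any suffix of the steps has mean at most 1 and variance at most $2/N$. By the inequalities of Chebyshev and Lévy, the partial sums of that suffix leave the ball of radius 2 with probability at most $1/N$.

Restart the walk at each such exit. A completed segment has norm at most 3, so reaching norm above $3j$ requires $j$ completed segments. This has probability at most $N^{-j}$, and integration gives the bound. Finally, each term in the expansion of $\|SE\|_F^q$ involves at most $q$ columns of $S$. ∎

**Fact 4** (Thorup [21]). Fix a constant $C$. There is a hash function from $[u]^2$ to strings of $O(\log u)$ bits that takes $O(u)$ words and is evaluated in $O(1)$ time. Conditioned on an event of probability at least $1-10^{-4}u^{-C}$, it is $(C\log u)$-wise independent.

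Double tabulation gives $u^{\Omega(1)}$-wise independence for large $u$. For bounded $u$ one stores a full table.

**Probability theory.** We use four known inequalities.

**Fact 5.** Let $q\ge2$.

(a) (Decoupling [11].) Let $x_i$ be independent, let $(x_i')$ be an independent copy, and let the $f_{ij}$ take values in a normed space. The $L_q$ norm of $\|\sum_{i\ne j}f_{ij}(x_i,x_j)\|$ is at most 8 times that of $\|\sum_{i\ne j}f_{ij}(x_i,x_j')\|$.

(b) (Rosenthal.) For independent centered real $x_i$,
$$\mathbb E\Big|\sum x_i\Big|^q\le(Cq)^q\Big[\Big(\sum\mathbb Ex_i^2\Big)^{q/2}+\sum\mathbb E|x_i|^q\Big].$$

(c) ([6, Theorem A.1].) For independent positive semidefinite $r\times r$ matrices $Y_i$,
$$\Big\|\,\big\|\sum Y_i\big\|\,\Big\|_{L_q}\lesssim\Big\|\sum\mathbb EY_i\Big\|+(q+\log 2r)\,\big\|\max_i\|Y_i\|\big\|_{L_q}.$$

(d) ([1].) For fixed $r\times r$ matrices $B_i$, put
$$\mathsf s^2=\max\Big\{\Big\|\sum B_iB_i^T\Big\|,\Big\|\sum B_i^TB_i\Big\|\Big\},\qquad \mathsf v^2=\Big\|\sum\operatorname{vec}(B_i)\operatorname{vec}(B_i)^T\Big\|.$$
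For independent signs $\chi_i$, the $L_q$ norm of $\|\sum\chi_iB_i\|$ is $O(\mathsf s+(\log^{3/2}2r+\sqrt q)\,\mathsf v)$.

In [1], the expectation bound in (d) is proved for Gaussian coefficients. Gaussian concentration gives the moments, and Jensen's inequality passes from Gaussians to signs.

**Differential privacy.** Privacy is preserved by post-processing. We also use the Gaussian mechanism.

**Fact 6** ([12, Theorem A.1]). Let $\varepsilon\in(0,1)$. Adding independent $N(0,\rho^2)$ noise to each coordinate of a function of Euclidean sensitivity $K$ is $(\varepsilon,\delta)$-differentially private if $\rho>K\sqrt{2\ln(1.25/\delta)}/\varepsilon$.

## 3 Constant Update Time and Optimal Space for Low-rank Factorization

If $k/\alpha>\min\{m,n\}$, then $A$ itself fits in $dk/\alpha$ words, and we store it. So assume in this section that $k/\alpha\le\min\{m,n\}$.

The algorithm has a noise level $\rho\ge0$, needed in Section 4. The non-private case is $\rho=0$. The matrix $L(\Psi,U)$ is the decoder of Lemma 8 below.

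> **Figure 1: Constant-Update-LRF**
>
> **Initialization.** Set $t=10^5\lceil k/\alpha\rceil$, $v=\lceil k/\alpha^2\rceil$, $m'=\min\{m,v\}$, $n'=\min\{n,v\}$ and $d'=m'+n'$. Let $N$ be the least power of two that is at least $d't$. Draw the following independently.
> - Four-block sketches $\Phi$ on $\mathbb R^n$ of width $t$, and $\Psi$ on $\mathbb R^m$ of width $4\cdot10^5t$.
> - $\Theta_1\in\mathbb R^{m'\times m}$ and $\Theta_2\in\mathbb R^{n'\times n}$. Each is the identity if it is square, and a CountSketch otherwise.
> - CountSketches $T_0,\dots,T_7$ with $N$ buckets, acting on the entries of an $m'\times n'$ matrix. Their buckets and signs come from Fact 4, with $u=d'$ and $C$ large.
>
> **Update rule.** With independent standard Gaussian $G_c,G_r,g_j$, maintain
> $$Y_c=A\Phi^T+\rho G_c,\qquad Y_r=\Psi A+\rho G_r,\qquad y_j=T_j(\Theta_1A\Theta_2^T)+\rho g_j\quad(0\le j\le7).$$
>
> **Computing the factorization.**
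> 1. Compute $U$ and $V$, each with between $k$ and $O(t)$ orthonormal columns, whose spans contain the columns of $Y_c$ and of $Y_r^T$ respectively.
> 2. Set $A_0=U\,L(\Psi,U)\,Y_r$ and $\bar y_j=y_j-T_j(\Theta_1A_0\Theta_2^T)$.
> 3. Let $\widetilde B$ be the entrywise median of $T_1^T\bar y_1,\dots,T_7^T\bar y_7$. Set
> $$\widehat B=\widetilde B+T_0^T(\bar y_0-T_0\widetilde B),\qquad \widehat A=A_0+\Theta_1^T\widehat B\,\Theta_2 .$$
> 4. Output an SVD of $M=U[U^T\widehat AV]_kV^T$.

**Theorem 7.** Constant-Update-LRF has the following properties.

1. With probability at least $0.9$, $\ \|A-M\|_F^2\le(1+O(\alpha))\tau^2+O(\rho^2kd)$.
2. It uses $O(dk/\alpha)$ words, including hash tables and working memory.
3. An update takes $O(1)$ worst-case time. Initialization and factorization take $O(dk^2/\alpha^2+k^3/\alpha^5)$ time.

Dividing $\alpha$ by a constant at the outset gives the guarantee of Problem 1.

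*Proof of parts 2 and 3.* The counters take $O(dt)$ words and the tables take $O(d)$. An update changes four entries of $Y_c$, four of $Y_r$, and one of each $y_j$.

Step 1 and the factored form of $A_0$ cost $O(dt^2)$ time, by Lemma 8. The $m'\times n'$ matrices are never stored. An entry of $\Theta_1A_0\Theta_2^T$ is computed from its factors in $O(t)$ time. An entry of $\widetilde B$ or $\widehat B$ is computed from vectors of length $N$ in $O(1)$ time. A constant number of sweeps over these entries gives $U^T\widehat AV$ in time $O(v^2t+dt^2)$ and space $O(dt)$. ∎

The rest of the section proves part 1.

### 3.1 Decoding a Four-block Sketch

In this subsection $m,n,k,t$ are arbitrary, except that $t\ge10^5k$ is even. We fix $U\in\mathbb R^{m\times k}$ with orthonormal columns, and write $u_i^T$ for its rows.

**Lemma 8.** Let $S$ be a four-block sketch of width $t$. One can compute a matrix $L=L(S,U)$ in $O(mkt)$ time and $O(mt)$ space with the following property. For any fixed $B\in\mathbb R^{m\times n}$ and an independent standard Gaussian $G$, with probability at least $0.98$,
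$$\|L(SB+\rho G)-U^TB\|_F^2\lesssim\tfrac kt\|(I-UU^T)B\|_F^2+\rho^2kn .$$

Let $S_1$ be the first block of $S$, $S_2$ the next two blocks, and $S_3$ the last. The first block determines vectors in the span of $U$ outside $O(k)$ coordinates.

**Lemma 9.** From $S_1$ and $U$ one can compute $H\subseteq[m]$ and $F\in\mathbb R^{m\times t}$ such that the rows of $(I-FS_1)U$ outside $H$ vanish. There is an event $\mathcal E_1$ of probability at least $0.995$ on which $|H|+\|F\|_F^2\le4000k$. For every fixed $b$,
$$\mathbb E\big[1_{\mathcal E_1}\|FS_1b\|^2\big]\le98\|b\|^2 .$$

*Proof.* Split the buckets into two halves of size $s=t/2$. For a coordinate $i$, let $J$ be the half that does not contain $h(i)$, and let $S_J$ be the corresponding rows of $S_1$. Let $\ell_i$ be the shortest solution of $(S_JU)^T\ell=u_i$, and put $v_i=\|\ell_i\|^2$. If there is no solution, put $v_i=\infty$.

Let $H=\{i:v_i>1\}$. For $i\notin H$, row $i$ of $F$ is $\ell_i^T$, placed in the positions $J$. The other rows are zero. The first assertion follows, and $|H|+\|F\|_F^2=\sum_i\min\{v_i,1\}$.

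*Leaving one row out.* Fix a half $J$, and let $g^T$ be a fixed row of $S_1$ outside $J$. Let $\ell$ be the shortest solution of $(S_JU)^T\ell=U^Tg$, and put $Q=\|\ell\|^2$ and $z=\ell^TS_Jb$. If there is no solution, interpret $Q/(1+Q)$ as 1 and $z/(1+Q)$ as 0.

Let $S^+$ be $S_J$ with the row $g^T$ appended, and let $\Pi$ project onto the column space of $S^+U$. Then $(-\ell,1)$ is the shortest vector of $\ker\Pi$ with last coordinate 1. It therefore equals $(I-\Pi)e_{s+1}/(1-\Pi_{s+1,s+1})$. Hence
$$\frac Q{1+Q}=\Pi_{s+1,s+1},\qquad\frac z{1+Q}=\big((\Pi-\operatorname{diag}\Pi)S^+b\big)_{s+1}.$$
These identities also hold when there is no solution, since then $\Pi e_{s+1}=e_{s+1}$. The rows of $S^+$ are exchangeable, $\operatorname{tr}\Pi\le k$, and $\|\Pi-\operatorname{diag}\Pi\|\le1$. So
$$\mathbb E\frac Q{1+Q}\le\frac ks,\qquad\mathbb E\frac{z^2}{(1+Q)^2}\le\frac{\|b\|^2}t.\tag{1}$$

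Now condition on $S_J$. Let $I$ be the set of coordinates hashed outside $J$, and put $x=\frac1s\sum_{i\in I}\min\{v_i,1\}$. The support $I_g$ of $g$ contains each $i\in I$ independently with probability $1/s$, and the signs are independent. Put
$$w=\sum_{i\in I_g}v_i,\qquad w'=\sum_{i\in I_g}\min\{v_i,1\}.$$

*The size of $H$.* Condition also on $I_g$. If $w<\infty$, then $\ell=\sum_{I_g}\chi_i\ell_i$, so $\mathbb EQ=w$ and $\mathbb EQ^2\le3w^2$. By Cauchy–Schwarz,
$$\mathbb E\frac Q{1+Q}\ge\frac{(\mathbb EQ)^2}{\mathbb E\,Q(1+Q)}\ge\frac{w}{1+3w}\ge\frac{w'}{1+3w'}.$$
If $w=\infty$, some $u_i$ with $i\in I_g$ lies outside the row space of $S_JU$. At most one value of $\chi_i$ then allows a solution, so the left side is at least $1/2$ and the final bound still holds.

Average over $I_g$, using $\mathbb Ew'=x$, $\mathbb Ew'^2\le x+x^2$ and Cauchy–Schwarz again. With (1), this gives $\mathbb E[x/(4+3x)]\le k/s$. Since $2000k/s\le0.04$, Markov's inequality gives $\Pr[sx>2000k]\le0.0025$. Let $\mathcal E_1$ be the event that $sx\le2000k$ for both halves.

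*The prediction error.* Put $f_i=\ell_i^TS_Jb$. Given $I_g$ with $w\le2$, we have $z=\sum_{I_g}\chi_if_i$. The fourth-moment bounds give $\mathbb E[z^2Q]\le3w\,\mathbb Ez^2\le6\,\mathbb Ez^2$. Jensen's inequality, under the measure weighted by $z^2$, then gives
$$\mathbb E\frac{z^2}{(1+Q)^2}\ge\frac1{49}\sum_{i\in I_g}f_i^2 .$$

Suppose $sx\le2000k$, and fix $i\in I\setminus H$. With probability $1/s$ we have $i\in I_g$. Independently, with probability at least $1-x\ge1/2$, the other coordinates contribute less than 1 to $w'$. These two events imply $w\le2$. Thus
$$\mathbb E\Big[\frac{z^2}{(1+Q)^2}\,\Big|\,S_J\Big]\ge\frac1{98s}\sum_{i\in I\setminus H}f_i^2 .$$
By (1), $\mathbb E[1_{\mathcal E_1}\sum_{I\setminus H}f_i^2]\le49\|b\|^2$. Adding the two halves finishes the proof. ∎

The next two blocks recover the coordinates in $H$.

**Lemma 10.** Fix $H$ with $|H|\le t/25$. There are a matrix $D\in\mathbb R^{m\times2t}$, computed from $S_2$ and $H$, and an event $\mathcal E_2$ of probability at least $0.998$, on which $I-DS_2$ annihilates every vector supported on $H$. For every fixed $b$,
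$$\mathbb E\big[1_{\mathcal E_2}\|D\|_F^2\big]\le2|H|,\qquad\mathbb E\big[1_{\mathcal E_2}\|(I-DS_2)b\|^2\big]\le2\|b\|^2 .$$

*Proof.* Regard each $i\in H$ as an edge between its two buckets, and put $\lambda=|H|/t$. This bipartite multigraph has a cycle with probability at most $\sum_{j\ge1}\lambda^{2j}<0.002$. Let $\mathcal E_2$ be the event that it is a forest. Off this event, set $D=0$.

For $i\in H$, delete edge $i$ and take the tree containing its left endpoint. Row $i$ of $D$ has entries $\pm1$ on this tree and zeros elsewhere. Choose the sign at that endpoint so that the row has inner product 1 with column $i$ of $S_2$. Propagate signs so that the row is orthogonal to the column of every edge of the tree. No other edge meets the tree. Rows of $D$ outside $H$ are zero. Then $DS_2$ fixes every vector supported on $H$.

By counting paths, the tree has at most $\sum_{j\ge0}\lambda^j\le2$ vertices in expectation. This bounds $\|D\|_F^2$.

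For the last bound we may assume that $b$ vanishes on $H$. Then $S_2b$ is independent of $(D,\mathcal E_2)$, with mean zero and covariance $(\|b\|^2/t)I$. The vectors $b$ and $DS_2b$ have disjoint supports, so the expectation is at most $(1+2\lambda)\|b\|^2$. ∎

*Proof of Lemma 8.* Put $K=U^T(I-S_3^TS_3)$ and
$$L=\big[\,K(I-DS_2)F\quad KD\quad U^TS_3^T\,\big].$$
Multiplying out gives
$$U^T-LS=K(I-DS_2)(I-FS_1).$$
On $\mathcal E=\mathcal E_1\cap\mathcal E_2$, this matrix annihilates $U$. So we may replace $B$ by $R=(I-UU^T)B$ when applying it. Take expectations over $S_3$, $S_2$ and $S_1$ in turn. Fact 2 and Lemmas 10 and 9 give
$$\mathbb E\big[1_{\mathcal E}\|(U^T-LS)B\|_F^2\big]\le\frac{2k}t\cdot2\cdot198\,\|R\|_F^2,\qquad
\mathbb E\big[1_{\mathcal E}\|L\|_F^2\big]\le k+\frac{2k}t\cdot8000k\le2k.$$
Also $\mathbb E_G\|LG\|_F^2=n\|L\|_F^2$. Markov's inequality gives the error bound.

Computing $F$ takes two pseudoinverses of $s\times k$ matrices and $m$ matrix-vector products. Each row of $D$ takes one tree traversal. With products evaluated from the left, the total time is $O(mkt)$ and the space is $O(mt)$. ∎

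### 3.2 Estimating the Core

The next lemma bounds the spectral norm of CountSketch noise when the sketched matrix has bounded sixth moments. It loses no logarithmic factor, and its bound depends on the dimension of the subspaces on which the noise is observed.

**Lemma 11.** Let $X$ be a fixed matrix with $P$ entries such that $\sum_pX_p^6\le P\mu^6$, where $\mu\ge\rho$. Let $T$ be a CountSketch on these entries with $N\ge2$ buckets, and let $g$ be an independent standard Gaussian vector. Put
$$Z=(T^TT-I)X+\rho T^Tg,\qquad\nu_0=\mu\sqrt{1+P/N}.$$
Let $U,V$ be fixed matrices with $r\lesssim N$ columns and $\|U\|,\|V\|\le1$. If $T$ is $(C\log2r)$-wise independent for a large constant $C$, then with probability at least $0.999$,
$$\|U^TZV\|\lesssim\nu_0\sqrt r .$$

*Proof.* For an entry $p=(i,j)$, let $a_p=u_iv_j^T$, where $u_i^T$ and $v_j^T$ are rows of $U$ and $V$. Put $w_p=\|a_p\|\le1$. Then
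$$\sum_pw_p^2\le r^2,\qquad\sum_pa_pa_p^T\preceq rI,\qquad\sum_pa_p^Ta_p\preceq rI,\qquad\sum_p\operatorname{vec}(a_p)\operatorname{vec}(a_p)^T\preceq I.\tag{2}$$
By the power mean inequality, $\|X\|_F^2\le P\mu^2\le N\nu_0^2$. We have
$$U^TZV=\sum_p\chi_pa_p\Big(\rho g_{h(p)}+\sum_{p'\ne p}1\{h(p')=h(p)\}\,\chi_{p'}X_{p'}\Big).$$

*Removing large pairs.* Put $\Lambda=5r^{1/3}$. Call a pair $(p,p')$ *large* if $w_p|X_{p'}|>\Lambda\nu_0$. The expected number of large pairs of distinct entries that collide is at most
$$\frac{\sum_pw_p^6\,\sum_{p'}X_{p'}^6}{N(\Lambda\nu_0)^6}\le\frac{r^2}{\Lambda^6}=5^{-6}.$$
So it suffices to bound the sum $W$ obtained by omitting all large pairs.

*Passing to full independence.* Fix an even $q\ge4$ with $q=\Theta(\log2r)$. For $r\times r$ matrices, the spectral norm and the Schatten $q$-norm agree up to a constant. Each term of $\operatorname{tr}(W^TW)^{q/2}$ involves at most $2q$ columns of $T$. We may therefore assume full independence when bounding the $L_q$ norm of $\|W\|$.

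Separate the Gaussian part of $W$ from the rest, and decouple the rest by Fact 5(a). Both parts then have the form
$$W'=\sum_p\chi_p\zeta_pa_p,\qquad\zeta_p=(z^{p})_{h(p)},$$
where the vectors $z^p\in\mathbb R^N$ are jointly independent of $(h,\chi)$. In the Gaussian part, $z^p=\rho g$. In the other part, $z^p=T'X^p$. Here $T'$ is an independent copy of $T$, and $X^p$ is $X$ with entry $p$ and all large partners of $p$ set to zero.

We claim that in both cases
$$\big\|\max_p\|z^p\|\big\|_{L_q}\lesssim\sqrt N\,\nu_0,\qquad\big\|\max_pw_p|\zeta_p|\big\|_{L_q}\lesssim q\Lambda\nu_0.\tag{3}$$

For the first bound, note that $q\lesssim\log N$. The Gaussian case is then immediate. In the other case, order the entries by increasing $|X_{p'}|$. Each $X^p$ is a prefix of $X$ with at most one entry removed, so Lemma 3 gives the bound $O(\|X\|_F)$.

For the second bound, condition on $h(p)$. In the non-Gaussian case, $w_p\zeta_p$ is a sum of independent centered terms. They are bounded by $\Lambda\nu_0$ and have total variance at most $w_p^2\nu_0^2$. Fact 5(b) gives
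$$\mathbb E|w_p\zeta_p|^q\le2w_p^2(Cq\Lambda\nu_0)^q .$$
The Gaussian case satisfies this too. Summing over $p$ and using $r^{2/q}=O(1)$ proves (3).

*The spectral bound.* Condition on everything except the signs $\chi_p$, and apply Fact 5(d) with $B_p=\zeta_pa_p$. Given the vectors $z^p$, the $\zeta_p$ are independent, with $\mathbb E\zeta_p^2=\|z^p\|^2/N$. So Fact 5(c) applies to the three sums that define $\mathsf s$ and $\mathsf v$. With (2) and (3), it gives
$$\|\mathsf s\|_{L_q}\lesssim(\sqrt r+q^{3/2}\Lambda)\,\nu_0,\qquad\|\mathsf v\|_{L_q}\lesssim q^{3/2}\Lambda\,\nu_0 .$$
Hence the $L_q$ norm of $\|W'\|$ is $O((\sqrt r+q^3r^{1/3})\nu_0)=O(\nu_0\sqrt r)$. Markov's inequality completes the proof. ∎

We now analyze Step 3 of Figure 1. Condition on $\Phi,\Psi,G_c,G_r$. This fixes $A_0$ and the residual $R=A-A_0$. Put
$$\nu=\|R\|_F/t+\rho\sqrt{d/t}.$$

**Lemma 12.** Let $U',V'$ be fixed matrices with at most $r$ orthonormal columns, where $k\le r\lesssim t$. With probability at least $0.99$,
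$$\|U'^T(\widehat A-A)V'\|_{(2k)}\lesssim\nu\sqrt{kr}.$$

*Proof.* Condition on the events of Fact 4. Each use of Markov's inequality below is allowed failure probability $10^{-4}$. The parameters satisfy $t^2\lesssim kv$, $t\lesssim v$ and $t\lesssim d'$.

Put $B=\Theta_1R\Theta_2^T$, $Z=\widehat B-B$ and $\Xi_i=\Theta_i^T\Theta_i-I$. Then
$$U'^T(\widehat A-A)V'=U'^T(\Xi_1R+R\Xi_2+\Xi_1R\Xi_2)V'+(\Theta_1U')^TZ(\Theta_2V').\tag{4}$$
By Fact 2, the first term has squared Frobenius norm $O(r\|R\|_F^2/v)=O(kr\nu^2)$. Also $\|B\|_F\lesssim\|R\|_F$ and $\|\Theta_2V'\|_F^2\lesssim r$.

Lower to 1 those singular values of $\Theta_1U'$ that exceed 1. This writes $\Theta_1U'=\bar U+E_1$, with $\|\bar U\|\le1$ and
$$\|E_1\|_F^2\le\|U'^T\Xi_1U'\|_F^2\lesssim r^2/v\lesssim k .$$
Write $\Theta_2V'=\bar V+E_2$ in the same way. Now fix $\Theta_1$ and $\Theta_2$.

*The median.* We have $\bar y_j=T_jB+\rho g_j$. So each entry of $T_j^T\bar y_j-B$ has second moment at most $\mu_0^2=\|B\|_F^2/N+\rho^2$. Put $X=B-\widetilde B$. If $|X_p|>\lambda\mu_0$, then four of the seven independent estimates err by that much. This has probability at most $35\lambda^{-8}$, so $\mathbb EX_p^6\lesssim\mu_0^6$.

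By Markov's inequality, $X$ satisfies the hypothesis of Lemma 11 with $P=m'n'$ and $\mu=O(\mu_0)$. Since $1+P/N\lesssim d'/t$,
$$\nu_0^2\lesssim\Big(\frac{\|R\|_F^2}{d't}+\rho^2\Big)\frac{d'}t\le\nu^2 .$$

*The linear correction.* Fix $X$. By Step 3, $Z=(T_0^TT_0-I)X+\rho T_0^Tg_0$. The second term of (4) equals
$$\bar U^TZ\bar V+E_1^TZ(\Theta_2V')+\bar U^TZE_2 .$$
Lemma 11 gives $\|\bar U^TZ\bar V\|_{(2k)}\lesssim\nu\sqrt{kr}$. Fact 2 gives $\mathbb E\langle Z,Y\rangle^2\le3\nu_0^2\|Y\|_F^2$ for every fixed $Y$. Hence $\mathbb E\|F_1^TZF_2\|_F^2\le3\nu_0^2\|F_1\|_F^2\|F_2\|_F^2$ for fixed $F_1,F_2$. So the other two summands have Frobenius norm $O(\nu\sqrt{kr})$. ∎

### 3.3 Truncating a Noisy Core

A triangle inequality would require core error $\alpha\tau$, while Lemma 12 gives only about $\sqrt\alpha\,\tau$. The next lemma shows that the error matters to first order only on one block, where it is smaller.

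**Lemma 13.** Let $C$ have at least $k$ rows and $k$ columns, singular values $\sigma_1\ge\sigma_2\ge\cdots$, and $\|C-[C]_k\|_F\le\tau$. There is an integer $r\ge k$, depending only on $C$, with the following property. For any $W$, let $W_r$ be its compression to the top $r$ left and right singular vectors of $C$. Then
$$\|C-[C+W]_k\|_F^2-\|C-[C]_k\|_F^2\le36\|W\|_{(2k)}^2+24\,\tau\sqrt{k/r}\,\|W_r\|_{(2k)} .$$

*Proof.* Call the left side $x$. Put $Y=[C+W]_k$, $D=Y-[C]_k$ and $\theta=\sigma_{k+1}$. Expanding $\|C+W-Y\|_F^2\le\|C+W-[C]_k\|_F^2$ gives
$$x\le2\langle W,D\rangle.\tag{5}$$
If $\theta=0$, take $r=k$. Then $x=\|D\|_F^2$, and (5) gives $x\le4\|W\|_{(2k)}^2$.

Otherwise let $r$ be the number of singular values above $\theta/2$, and put $\zeta=\min\{\tau,\sqrt{2k}\,\theta\}$. Since $r\le k+4\tau^2/\theta^2$, we have $\zeta^2r\le9k\tau^2$. As $D$ has rank at most $2k$,
$$\|D\|_F^2=x+2\langle C-[C]_k,D\rangle\le x+2\zeta\|D\|_F .$$
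Thus $\|D\|_F\le\sqrt x+2\zeta$.

Work in bases in which $C$ is diagonal. Let $\Pi$ be a rank-$k$ orthogonal projection with $\Pi Y=Y$, and put $\pi_i=\Pi_{ii}$. Since $\sum_i\pi_i=k$,
$$x-\|\Pi C-Y\|_F^2=\sum_{i\le k}\sigma_i^2-\sum_i\sigma_i^2\pi_i\ \ge\ \sum_{i>k}(\theta^2-\sigma_i^2)\pi_i\ \ge\ \sum_{i>r}\sigma_i^2\pi_i .$$
The last sum is the squared norm of the columns of $\Pi C$ after the $r$-th. So the columns of $Y$ after the $r$-th have total squared norm at most $2x$. By symmetry, so do the rows.

Outside the leading $r\times r$ block, $D$ equals $Y$, so that part of $D$ has norm at most $2\sqrt x$. The parts of $D$ inside and outside the block each have rank at most $2k$. Now (5) gives
$$x\le2\|W_r\|_{(2k)}(\sqrt x+2\zeta)+4\|W\|_{(2k)}\sqrt x\le\frac x2+18\|W\|_{(2k)}^2+4\zeta\|W_r\|_{(2k)} .$$
Substituting $\zeta\le3\tau\sqrt{k/r}$ finishes the proof. ∎

### 3.4 Complete Analysis

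*Proof of part 1 of Theorem 7.* Put $\Delta^2=\alpha\tau^2+\rho^2kd$, $P=UU^T$ and $Q=VV^T$. Write $[A]_k=\sum_{i\le k}\sigma_ia_ib_i^T$ for its SVD. The proof has three steps.

**Step (i): the two subspaces contain a good solution.** Apply Lemma 8 to $\Phi$, the basis $(b_1,\dots,b_k)$ and the matrix $A^T$. This decoder is used only in the analysis. It produces a matrix with columns in the span of $Y_c$, at distance $O(\Delta)$ from $(Ab_1,\dots,Ab_k)$. The same argument applies to $\Psi$ and $(a_1,\dots,a_k)$. So with probability at least $0.96$,
$$\Delta_1:=\|(I-P)[A]_k\|_F\lesssim\Delta,\qquad\Delta_2:=\|[A]_k(I-Q)\|_F\lesssim\Delta .$$

Let $A_\perp=A-[A]_k$ and $E=[A]_k-P[A]_kQ$. Then $\|E\|_F^2\le\Delta_1^2+\Delta_2^2$. Since $A_\perp[A]_k^T=0$, $[A]_k^TA_\perp=0$ and $\|A_\perp\|\le\sigma_k$,
$$|\langle A_\perp,E\rangle|=|\langle A_\perp,(I-P)[A]_k(I-Q)\rangle|\le\sum_{i\le k}\sigma_i^2\|(I-P)a_i\|\,\|(I-Q)b_i\|\le\Delta_1\Delta_2 .$$
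Therefore
$$\|A-P[A]_kQ\|_F^2\le\tau^2+(\Delta_1+\Delta_2)^2=\tau^2+O(\Delta^2).\tag{6}$$

**Step (ii): the residual is small.** We choose $U$ from $Y_c$ alone, with at most $4t$ columns. It is then independent of $\Psi$ and $G_r$. By Lemma 8, with probability at least $0.98$,
$$\|R\|_F^2\lesssim\|(I-P)A\|_F^2+\rho^2tn\le(\tau+\Delta_1)^2+\rho^2tn\lesssim\Delta^2/\alpha .$$
Hence $\nu^2\lesssim\Delta^2/(kt)$.

**Step (iii): truncation.** Let $C=U^TAV$ and $W=U^T(\widehat A-A)V$. We have $\|C-[C]_k\|_F\le\tau$. The matrix $C$ is determined by $\Phi,\Psi,G_c,G_r$, and so are the integer $r$ and the subspaces in Lemma 13. Two applications of Lemma 12 give, with probability at least $0.98$,
$$\|W\|_{(2k)}\lesssim\nu\sqrt{kt},\qquad\|W_r\|_{(2k)}\lesssim\nu\sqrt{kr}.$$
The excess in Lemma 13 is therefore
$$x\lesssim kt\nu^2+k\tau\nu\lesssim\Delta^2+\sqrt\alpha\,\tau\Delta\lesssim\Delta^2 .$$

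For every $Y$, we have $\|A-UYV^T\|_F^2=\|A-PAQ\|_F^2+\|C-Y\|_F^2$. It follows that
$$\|A-M\|_F^2=\|A-U[C]_kV^T\|_F^2+x\le\|A-P[A]_kQ\|_F^2+x .$$
By (6), this is at most $\tau^2+O(\Delta^2)$. The total failure probability is at most $0.08$. ∎

**Remark.** Without privacy, the failure probability can be lowered to $\beta$ at a cost of a factor $O(\log(1/\beta))$ in space and update time. Run that many copies. Keep as many independent four-wise independent CountSketches of the entries of $A$, each with $O(\alpha^{-2})=O(dk/\alpha)$ buckets. By Fact 2, their medians estimate the error of every candidate within a factor $1\pm\alpha$. Return the candidate with the least estimate.

## 4 Constant-update and Space-optimal Private LRF Under $\mathrm{Priv}_2$

Fix constants $c\ge1$ and $0<\eta\le1/4$. Hidden constants in this section may depend on them.

**Theorem 14.** Let $0<\varepsilon<1$ and $d^{-c}\le\delta\le1/2$. There is a one-pass turnstile algorithm that outputs a factorization of a matrix $M$ of rank at most $k$, with the following properties.

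1. With probability at least $0.9$,
$$\|A-M\|_F\le(1+\alpha)\tau+O\big(\varepsilon^{-1}\sqrt{kd\log(1/\delta)}\big).$$
2. It is $(\varepsilon,\delta)$-differentially private under $\mathrm{Priv}_2$.
3. It uses $O(dk/\alpha)$ words.
4. An update takes $O(1)$ worst-case time, and the factorization takes $O(d^{1+\eta}k^2/\alpha^2+k^3/\alpha^5)$ time.

It suffices to obtain relative error $1+O(\alpha)$ for $\alpha\le1/2$. Set $\rho=C_0\varepsilon^{-1}\sqrt{\log(1/\delta)}$ for a large constant $C_0$. The algorithm has three cases.

- **Case 1:** $k/\alpha>\min\{m,n\}$. Store $A+\rho G$ for a standard Gaussian $G$, and output $[A+\rho G]_k$.
- **Case 2:** otherwise, if $k/\alpha>d^{\eta/2}$, run Figure 1.
- **Case 3:** otherwise, run Figure 2.

For Case 3, put $t=10^5\lceil k/\alpha\rceil$ and $w=C_1\lceil d^\eta\rceil$ for a large integer $C_1$. Then $w\ge C_1k^2/\alpha^2$.

Let $B$ have $w$ rows and at most $d$ columns. *Fold* it by stacking each group of $w$ consecutive columns into one column of length $w^2$, padding with zeros. The *folded sketch* of $B$ is $S\cdot\mathrm{fold}(B)+\rho G$, where $S$ is a four-block sketch of width $tw$. It has $O(dt)$ entries.

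Let $U\in\mathbb R^{w\times k}$ have orthonormal columns, with $(B,U)$ independent of $(S,G)$. Apply Lemma 8 to the basis $I_w\otimes U$, which has $kw$ columns, and unfold the result. With probability at least $0.98$, this gives an estimate $X$ with
$$\|X-U^TB\|_F^2\lesssim\alpha\|(I-UU^T)B\|_F^2+\rho^2kd.\tag{7}$$

> **Figure 2: Folded-Private-LRF**
>
> **Initialization.** Draw independent CountSketches $\Theta_0\in\mathbb R^{w\times n}$ and $\Theta_1,\Theta_2\in\mathbb R^{w\times m}$. Write $B=A\Theta_0^T$. This matrix is not stored.
>
> **Update rule.** Maintain $Z=\Theta_1B+\rho G$, and independent folded sketches of $B^T$ and of $\Theta_2A$.
>
> **Computing the factorization.**
> 1. Let $V$ hold the top $k$ right singular vectors of $Z$.
> 2. Decode an estimate $X$ of $V^TB^T$. Let $U$ have $k$ orthonormal columns whose span contains the columns of $X^T$.
> 3. Compute a QR decomposition $\Theta_2U=U'\Gamma$, and decode an estimate $X'$ of $U'^T\Theta_2A$.
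> 4. Output an SVD of $M=U\Gamma^{-1}X'$, or zero if $\Gamma$ is singular.

*Proof of parts 3 and 4.* Case 1 is immediate, and Case 2 follows from Theorem 7. In Case 3 an update changes nine counters. The tables and counters take $O(w^2+dt)=O(dt)$ words. Each decoder is built in $O(w^4kt)=O(dkt)$ time and $O(w^3t)=O(dt)$ space. It is applied in $O(dwkt)$ time, which dominates the remaining work. ∎

### 4.1 Proof of Part 2 of Theorem 14

In each case the counters equal $\mathcal S(A)+\rho g$, where $g$ is standard Gaussian and $\mathcal S$ is a random linear map independent of the data. Fix neighbors $A,A'$, and put $E=A-A'$. We claim that $\|\mathcal S(E)\|=O(1)$ with probability at least $1-\delta/2$.

In Case 1, $\mathcal S$ is the identity. Otherwise, $\mathcal S$ consists of a constant number of maps. Each is a composition of rearrangements of entries and at most three independent CountSketches. Every one of these CountSketches has at least $d^{\eta/2}$ buckets.

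In Case 2 we have $d'\ge d^{\eta/2}$. So, with $C$ large in Fact 4, all eight hash functions are $q$-wise independent for any prescribed $q=O(\log d)$, except with probability $\delta/4$.

Apply Lemma 3 with an even $q=\Theta(\log d)$, followed by Markov's inequality. Each CountSketch increases the norm of its input by a factor $O(1)$, except with probability $e^{-q}$. A union bound proves the claim.

For each $\mathcal S$ that satisfies the claim, Fact 6 gives the $(\varepsilon,\delta/2)$ inequality for the pair $A,A'$. Averaging over $\mathcal S$ shows that $(\mathcal S,\mathcal S(A)+\rho g)$ is $(\varepsilon,\delta)$-differentially private. The output is a function of this pair. ∎

### 4.2 Proof of Part 1 of Theorem 14

We must show that $\|A-M\|_F\le(1+O(\alpha))\tau+O(\rho\sqrt{kd})$.

**Case 1.** Apply Lemma 13 with $C=A$ and $W=\rho G$. With probability at least $0.9$, we have $\|G\|\lesssim\sqrt d$ and $\|G_r\|\lesssim\sqrt r$, where $G_r$ is the compression in that lemma. The squared error is then at most $\tau^2+O(\rho^2kd+\tau\rho k)$. This suffices because $k\le d$.

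**Case 2.** This is part 1 of Theorem 7.

**Case 3.** We use projection-cost preservation [9]. For a fixed matrix $Y$ and a CountSketch $\Theta$ with $w$ buckets, with probability at least $0.999$,
$$\|\Theta Y(I-Q)\|_F^2=(1\pm\alpha)\|Y(I-Q)\|_F^2\quad\text{for all orthogonal projections $Q$ of rank at most }k.\tag{8}$$

To check (8), let $U_k$ hold the top $k$ left singular vectors of $Y$. Put $Y_\perp=Y-[Y]_k$, $\Xi=\Theta^T\Theta-I$ and $y=\|Y(I-Q)\|_F\ge\|Y_\perp\|_F$. The two squared norms differ by at most
$$y^2\|U_k^T\Xi U_k\|_F+2y\|U_k^T\Xi Y_\perp\|_F+|\operatorname{tr}Y_\perp^T\Xi Y_\perp|+\sqrt k\,\|Y_\perp^T\Xi Y_\perp\|_F .$$
The random quantities here do not depend on $Q$. By Fact 2 and Markov's inequality, the sum is $O(ky^2/\sqrt w)\le\alpha y^2$.

Apply (8) to $(\Theta_0,A^T)$ and to $(\Theta_1,B)$. The first application gives $\|B-[B]_k\|_F\le(1+\alpha)\tau$. Now $V$ is optimal for $Z$, and $\|G\|_F\lesssim w\lesssim\sqrt d$. So the second application gives
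$$\|B(I-VV^T)\|_F\le(1+O(\alpha))\tau+O(\rho\sqrt d).$$
Next,
$$\|(I-UU^T)B\|_F^2\le\|B-X^TV^T\|_F^2=\|B(I-VV^T)\|_F^2+\|BV-X^T\|_F^2 .$$
Bound the last term by (7), and use (8) for $\Theta_0$ once more. For $R=(I-UU^T)A$, this yields
$$\|R\|_F\le(1+O(\alpha))\tau+O(\rho\sqrt{kd}).\tag{9}$$

The sketch $\Theta_2$ is independent of $U$, and $U^TR=0$. By Fact 2 and Markov's inequality,
$$\|\Gamma^T\Gamma-I\|\le\tfrac12,\qquad\|\Theta_2R\|_F\lesssim\|R\|_F,\qquad\|U^T\Theta_2^T\Theta_2R\|_F^2\lesssim\alpha\|R\|_F^2 .$$
Moreover,
$$\Gamma^{-1}U'^T\Theta_2A=U^TA+(\Gamma^T\Gamma)^{-1}U^T\Theta_2^T\Theta_2R,\qquad\|(I-U'U'^T)\Theta_2A\|_F\le\|\Theta_2R\|_F .$$
Applying (7) to the second folded sketch, we obtain
$$\|A-M\|_F^2=\|R\|_F^2+\|\Gamma^{-1}X'-U^TA\|_F^2\le(1+O(\alpha))\|R\|_F^2+O(\rho^2kd).$$
Together with (9), this is the required bound. The two uses of (7) fail with total probability at most $0.04$. Each of the six other events can be given failure probability $0.001$. ∎
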